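# The Minimax Interval Regret of One-Dimensional Convex Bandits with Slowly Changing Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval regret compares a player with the best fixed decision on every stretch of time. Cano and Neu bounded it for Bandit Convex Optimisation (BCO) on a line segment when consecutive losses differ by at most $\alpha$. We determine how far such guarantees can be improved. We consider convex 1-Lipschitz losses from $[0,1]$ to $[0,1]$, fixed in advance and observed without noise at one point per round, with $\alpha$ and the horizon $T$ known. Up to a factor $O(\log^4T)$, the minimax expected interval regret is $1+\min\{\alpha T^{2/3},\sqrt{\alpha T}\}$. More generally, we give a one-parameter family of curves such that *i)* the regret of every algorithm, as a function of the interval length, is at least a constant times one of them, and *ii)* each of them is attained by a polynomial-time algorithm, up to the same logarithmic factor. In particular, for $\alpha=T^{-\zeta}$, regret $\tilde O(\sqrt\Delta)$ on intervals of all lengths $\Delta$ at once is attainable if and only if $\zeta\ge3/10$.

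## I. Introduction

In Bandit Convex Optimisation, a player repeatedly chooses a point of a convex set and learns only the value there of an unknown convex loss. A single value says nothing about the direction in which to move, but two values of the same loss do. If the loss changes little between rounds, two consecutive observations are almost as good as two simultaneous ones.

Cano and Neu [1] built an algorithm on this idea and used it to tune the duty cycle of an LTE station that shares a band with WiFi. Since the best setting changes as stations come and go, they bounded the regret on every time interval. When consecutive losses differ by at most $\alpha$, their main theorem can be tuned to give interval regret $O(\sqrt T+\sqrt\alpha\,T^{3/4})$. Later methods give $\tilde O(\sqrt T)$ for arbitrary losses [2]. This leaves open how much slow change is really worth, and whether one tuning can serve short and long intervals together.

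In this article we answer both questions, up to logarithmic factors, in the one-dimensional model of [1], with exact feedback, an oblivious adversary and known $\alpha$. The answer comes from a trade-off. Looking for a reversal of the slope once every $n$ rounds costs about $\alpha T/n$. Looking less often allows a slope of size $\min\{1,\alpha n\}$ to go unnoticed for $n$ rounds. We prove that no algorithm escapes this trade-off, even for affine losses. We also prove that general convex losses pose no further obstacle, which takes most of the work. For example, at $\alpha=T^{-1/2}$ the minimax interval regret is $\tilde\Theta(T^{1/6})$, while both bounds above are of order $\sqrt T$.

Section II presents the setting, the algorithm and the results. Section III describes the hard instances, and Section IV closes with some remarks. The two theorems are proved in the appendices.

## II. Bandit Convex Optimisation with Slowly Changing Losses

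Fix $T\ge2$ and $\alpha\in(0,1]$, both known to the player. The adversary chooses $f_1,\dots,f_T$ before the game. In round $t$ the player picks $x_t\in[0,1]$, possibly at random, and observes $f_t(x_t)$ exactly. We use Assumptions 1 and 3 of [1], in normalised form.

**Assumption 1.** Each $f_t:[0,1]\to[0,1]$ is convex and 1-Lipschitz, and $\sup_x|f_t(x)-f_{t+1}(x)|\le\alpha$ for all $t<T$.

The regret on an interval of rounds $I$, and the *regret profile* of an algorithm, are
$$R_I=\sum_{t\in I}f_t(x_t)-\min_{x\in[0,1]}\sum_{t\in I}f_t(x),\qquad \mathcal R(\Delta)=\sup_{f_1,\dots,f_T}\ \max_{|I|\le\Delta}\ \mathbb E[R_I].$$
The supremum is over sequences satisfying Assumption 1, and $\Delta\in\{1,\dots,T\}$. The notation $O(\cdot)$ hides universal constants, and a tilde also hides powers of $\log T$.

Regret of order $\sqrt T$ for one-dimensional BCO was first obtained by Bubeck et al. [3]. Liu et al. [2] obtained $\mathcal R(\Delta)=\tilde O(\sqrt\Delta)$ for any one length $\Delta$ chosen in advance. An algorithm with this guarantee for all lengths at once is called *strongly adaptive*. Daniely et al. [4] showed that no such algorithm exists for multi-armed bandits with arbitrary losses, while Lu et al. [5] showed that two queries per round suffice.

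Slow change is known to help on the single interval $[1,T]$. Bubeck et al. [6] proved path-length bounds for multi-armed and linear bandits, and Zhang [7] proved a multi-armed bound in terms of the squared changes. Slowly drifting stochastic bandits have been studied under dynamic regret [8], [9]. To our knowledge, no earlier work bounds $\mathcal R(T)$ below order $\sqrt T$ under Assumption 1, or determines its dependence on $\alpha$.

### A. Exponential Weights with Short Probes

Our algorithm, EW-SP, has a parameter $n$, which is roughly the time it allows itself to notice a change. It combines three mechanisms.

First, a poor candidate is tested by moving only a small fraction $\lambda$ of the way towards it. By convexity, this *short probe* gives a lower bound on the candidate's loss at a fraction of the cost.

Second, a short probe may run into a steep part of the loss and cost much more than $\alpha$. In that case a whole region is certified to stay bad for a long time, and we stop exploring it.

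Third, small differences are handled by exponential weights. Most of the variance of its estimates is paid for by replaying the best point seen recently.

Several ingredients are borrowed. Randomising the order of consecutive queries comes from [1], and probing around the mean of exponential weights from the kernel method [10]. Cancelling variance by favouring a recently good action is due to [6]. Resting bad actions for a time proportional to their gap appears in [8], [9]. The weight update is Fixed Share [11].

We describe the algorithm for $\alpha\ge1/T$ and real $n\ge\alpha^{-1/2}$. Appendix B reduces the other cases to this one. Set
$$J=2\lceil\log_2T\rceil+2,\quad k=2^{13}J,\quad \kappa=256,\quad \beta=\min\{1,k\alpha\},$$
$$g=\min\{1,\beta n\},\quad \lambda=\beta/g,\quad \eta=\frac1{kgn},\quad \gamma=4\kappa\eta\beta .$$
Time is divided into epochs $0,1,2,\dots$ of $k$ rounds. In a final incomplete epoch the player acts arbitrarily. The algorithm maintains three objects.

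- A distribution $p$ on $U=\{0,1/T,\dots,1\}$, initially uniform.
- An *anchor* $y$ and bounds $\underline v,\overline v$ on the optimal value. To *offer* a point $x$ with observed value $o$ means to set $(y,\overline v)=(x,o+\beta)$ if $o+\beta<\overline v$.
- Intervals $A_H$ for $H\in\{0\}\cup\mathcal H$, where $\mathcal H=\{2^i\kappa g:i=0,1,\dots\}\cap(0,3)$. Starting with epoch 1, $A_0$ is reset to $[0,1]$ every $\lceil1/\lambda\rceil$ epochs, and each other $A_H$ every $\lceil H/(32\beta)\rceil$ epochs.

To *cut* an interval at $x$ away from $c$ means to delete the points that $x$ strictly separates from $c$.

---

**Algorithm 1: EW-SP**

**Epoch 0.** Starting from $[0,1]$, repeat $k/2$ times: play the two trisection points of the current interval, and discard the outer third next to the larger observed value. Let $\hat v$ be the smallest value seen and $y$ a point that gave it. Set $\overline v=\hat v+\beta$ and $\underline v=(\hat v-3\beta)_+$.

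**In each later epoch:**

1. Set $\overline v\leftarrow\overline v+\beta$ and $\underline v\leftarrow(\underline v-\beta)_+$, and perform any resets that are due. For this epoch, fix $A=\bigcap_HA_H$, the projection $\pi$ onto $A$, and $\mu=\sum_up(u)\pi(u)$.

2. For $w=\pm2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$, let the *class* $U_w$ consist of the $u\in U$ for which $\theta(u):=(\pi(u)-\mu)/w$ lies in $[1,2)$. Ignore empty classes. Put
$$q_w=\tfrac12\sum_{u\in U_w}p(u)\theta(u),\quad \lambda_w=\max\{q_w,\lambda\},\quad \rho_w=\frac{\max\{q_w,\gamma\}}{\lambda_w},\quad z_w=\mu+\lambda_ww .$$
Call $w$ *light* if $q_w<\lambda$, and *heavy* otherwise. Reserve distinct rounds $\tau_0$ and $(\tau_w)_w$ of the epoch uniformly at random, and independently draw $B_w\sim\mathrm{Bernoulli}(\rho_w)$. Play $\mu$ in round $\tau_0$. In round $\tau_w$, play $z_w$ if $B_w=1$ and $\mu$ otherwise. All other rounds are *free*.

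3. Play $\mu$ in the free rounds of the first half of the epoch, and let $m$ be the first value so observed. Offer every point played in the first half.

4. If $\overline v-\underline v>10g$, perform a *check*. Put $(c,v)=(y,\overline v)$. In the next two free rounds, play and offer the points $c+\lambda w$, where $c+w$ runs over the two endpoints of $A$. If afterwards $\overline v>v-5\beta$, call the check *idle* and set $\underline v=v-8g$.

5. Let $a=(m-\overline v-3\beta)_+$. In the remaining free rounds, play $y$ if $a>0$ and $\mu$ otherwise.

6. Let $\hat D_w=f_{\tau_w}(z_w)-f_{\tau_0}(\mu)$, which is known when $B_w=1$. Let $Y_w=\hat D_w$ for heavy $w$, and let $Y_w$ be $\hat D_w$ clipped to $[-\kappa\beta,\kappa\beta]$ for light $w$. With $b=(a-g)_+$, define
$$\hat\ell(u)=\theta(u)\frac{B_wY_w}{\rho_w\lambda_w}-b\,\mathbf 1\{w\text{ light}\}\qquad(u\in U_w),$$
and $\hat\ell(u)=0$ if $u$ is in no class. Update
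$$p(u)\leftarrow\Big(1-\frac1T\Big)\frac{p(u)e^{-\eta\hat\ell(u)}}{\langle p,e^{-\eta\hat\ell}\rangle}+\frac1{T(T+1)} .$$

7. The *short probes* of the epoch, each of the form $c+\lambda w$, are:
   - the two plays of a check, whose *rise* $\hat D$ is the observed value minus $v$;
   - if $a\le g$, the points $z_w$ with $w$ light and $B_w=1$, which have centre $c=\mu$ and rise $\hat D=\hat D_w$.

   A short probe with $\hat D>\kappa\beta$ is a *spike*. Its *level* is the $H\in\mathcal H$ with $H<\hat D/\lambda\le2H$. For each spike, cut $A_H$ at $c+w/2$ away from $c$.

8. Let $x$ be a point with the largest observed value in the epoch, and let $h$ be that value minus $\overline v$. If $h>\kappa g$, cut $A_0$ away from $y$, at the point between $x$ and $y$ that lies at distance $h/2$ from $x$.

---

### B. Analysis

Our results are expressed through the curves
$$\Psi_n(\Delta)=1+\min\{1,\alpha n\}\cdot\min\{\Delta,n\}+\frac{\alpha\Delta}{n},\qquad 1\le n\le T .$$
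The three terms are the cost of the first round, the cost of noticing a change late, and the cost of watching for one.

**Theorem 1.** *For every algorithm there is an $n\in[1,T]$ such that $\mathcal R(\Delta)\ge\Psi_n(\Delta)/271$ for all $\Delta\le T$. This remains true if the adversary is restricted to affine losses.*

**Theorem 2.** *For every $n\in[1,T]$, a suitable tuning of EW-SP satisfies $\mathcal R(\Delta)=O(\log^4T)\,\Psi_n(\Delta)$ for all $\Delta\le T$.*

The proofs are in Appendices A and B. Together, the theorems show that every algorithm is matched by a tuning of EW-SP, at all interval lengths simultaneously and up to a factor $O(\log^4T)$.

To draw consequences, fix $\nu\in[0,1)$. The three terms of $\Psi_n(\Delta)/\Delta^\nu$ are largest at $\Delta=1$, $\Delta\approx n$ and $\Delta=T$, respectively. Hence $\max_\Delta\Psi_n(\Delta)/\Delta^\nu$ is within a constant factor of
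$$1+\min\{\alpha n^{2-\nu},\,n^{1-\nu}\}+\alpha T^{1-\nu}/n .$$
The two branches are balanced by $n=T^{(1-\nu)/(3-\nu)}$ and $n=\max\{1,(\alpha T^{1-\nu})^{1/(2-\nu)}\}$. Therefore
$$\inf_{\text{algorithms}}\ \max_{\Delta\le T}\frac{\mathcal R(\Delta)}{\Delta^\nu}=\tilde\Theta\Big(1+\min\Big\{\alpha T^{\frac{(1-\nu)(2-\nu)}{3-\nu}},\ (\alpha T^{1-\nu})^{\frac{1-\nu}{2-\nu}}\Big\}\Big),\tag{1}$$
with no logarithmic loss in the lower bound.

*1) Regret on the worst interval.* Taking $\nu=0$ in (1) gives the minimax rate.

**Corollary 1.** *Under Assumption 1, the smallest attainable value of $\mathcal R(T)$ is*
$$\tilde\Theta\big(1+\min\{\alpha T^{2/3},\sqrt{\alpha T}\}\big).$$

There are thus three regimes. The regret is polylogarithmic up to $\alpha=T^{-2/3}$. It then grows linearly in $\alpha$ until $\alpha=T^{-1/3}$, and as $\sqrt\alpha$ after that. In particular, the rate improves polynomially on $\sqrt T$ whenever $\alpha$ is polynomially small.

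*2) Strongly adaptive regret.* Taking $\nu=1/2$ in (1) gives the price of serving all lengths at once.

**Corollary 2.** *Under Assumption 1, the smallest attainable value of $\max_\Delta\mathcal R(\Delta)/\sqrt\Delta$ is*
$$\tilde\Theta\big(1+\min\{\alpha T^{3/10},\alpha^{1/3}T^{1/6}\}\big).$$
*In particular, for $\alpha=T^{-\zeta}$ with fixed $\zeta\ge0$, the guarantee $\mathcal R(\Delta)=\tilde O(\sqrt\Delta)$ for all $\Delta$ is attainable if and only if $\zeta\ge3/10$.*

This locates the drift at which consecutive queries stop giving the strong adaptivity that two simultaneous queries provide. Note that a drift of $T^{-3/10}$ still lets the loss change completely about $T^{7/10}$ times.

## III. The Hard Instances

Fix an integer $n\le T/2$ and let $s=\frac14\min\{1,\alpha n\}$. Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[0,\alpha/2]$, drawn before the game. We use the losses
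$$f_t(x)=\tfrac14+s_tx+\xi_t .\tag{2}$$
In the *steady* instance, $s_t=s$ for all $t$. In the *reversed* instance attached to $W=\{t_0+1,\dots,t_0+2n\}$, the slope equals $s$ up to round $t_0$, decreases linearly to $-s$ at round $t_0+n$, and then stays there. The slope moves by at most $2s/n\le\alpha/2$ per round, and all values lie in $[0,1]$. Every realisation therefore satisfies Assumption 1.

Hiding a change in an interval where the player rarely explores is the argument of [4], and masking differences by a common random offset is a standard device (see, e.g., [12]). Here a query at $x$ costs $sx$ in the steady instance and exposes a reversal with probability $O(sx/\alpha)$. Detection thus costs order $\alpha$, whatever probing distances the player uses.

These instances also separate interval regret from ordinary regret. For affine losses one may treat the endpoints as two arms. Zhang's algorithm [7] then has expected regret $\tilde O(1+\sqrt L)$ on $[1,T]$, where $L=\sum_t\|f_t-f_{t+1}\|_\infty^2\le\alpha^2T$. At $\alpha=T^{-1/2}$ this is polylogarithmic, yet every algorithm has regret $\Omega(T^{1/6})$ on some interval.

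Similarly, take $\alpha=\sqrt{L/T}$ for a known budget $L\in[T^{1/3},T]$ on the total squared deviation. The lower bound of Corollary 1 then gives interval regret $\Omega((LT)^{1/4})$.

## IV. Final Remarks

We have characterised the attainable interval regret profiles for slowly changing convex losses on a segment, up to a factor $O(\log^4T)$. The lower bound carries over to $[0,1]^d$ by using one coordinate. The upper bound relies on dimension one, on exact feedback, on an oblivious adversary and on knowledge of $\alpha$. Its constants are large, and we make no claim about practical performance. We also have not proved an upper bound matching $(LT)^{1/4}$ when only the total deviation is controlled.

## References

[1] C. Cano and G. Neu, "Wireless optimisation via convex bandits: Unlicensed LTE/WiFi coexistence," arXiv:1802.04327, 2018.

[2] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

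[3] S. Bubeck, O. Dekel, T. Koren and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," COLT, 2015.

[4] A. Daniely, A. Gonen and S. Shalev-Shwartz, "Strongly adaptive online learning," ICML, 2015.

[5] Z. Lu et al., "Adaptive regret for bandits made possible: Two queries suffice," arXiv:2401.09278, 2024.

[6] S. Bubeck, Y. Li, H. Luo and C.-Y. Wei, "Improved path-length regret bounds for bandits," COLT, 2019.

[7] M. Zhang, "Toward optimal second-order path-length guarantee for adversarial multi-armed bandits," arXiv:2608.15996, 2026.

[8] A. Slivkins and E. Upfal, "Adapting to a changing environment: The Brownian restless bandits," COLT, 2008.

[9] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916, 2021.

[10] S. Bubeck, Y. T. Lee and R. Eldan, "Kernel-based methods for bandit convex optimization," STOC, 2017.

[11] M. Herbster and M. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

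[12] N. Cesa-Bianchi, O. Dekel and O. Shamir, "Online learning with switching costs and other adaptive adversaries," NIPS, 2013.

## Appendix A. The Proof of Theorem 1

Fix an algorithm. The constant sequences $f_t(x)=x$ and $f_t(x)=1-x$ have first-round expected regrets that sum to 1. Hence $\mathcal R(\Delta)\ge1/2$ for all $\Delta$.

For an integer $n\le T/2$, let $\mathbb E_0$ denote expectation in the steady instance (2). Call $n$ *unwatched* if some interval $W$ of $2n$ rounds satisfies
$$s\sum_{t\in W}\mathbb E_0[x_t]<\frac{\alpha}{64}.\tag{3}$$
The left side is the expected regret on $W$. Since $\mathcal R$ dominates averages over the offsets, an $n$ that is not unwatched gives
$$\mathcal R(\Delta)\ge\frac\alpha{64}\Big\lfloor\frac\Delta{2n}\Big\rfloor\qquad\text{for all }\Delta.\tag{4}$$

Now suppose that (3) holds, and let $\mathbb E_1$ refer to the reversed instance attached to $W$. Run the algorithm on both instances with the same internal randomness. While the two histories agree, so do the actions. The next observations are then uniform on two intervals of length $\alpha/2$, shifted by at most $2sx_t$, and not shifted at all before $W$. They can be coupled so that they differ with probability at most $4sx_t/\alpha$. By (3), the histories separate by the end of $W$ with probability less than $1/16$.

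Since $s\ge\alpha/4$, (3) also gives $\mathbb E_0[x_t]<1/16$ on $W$. Thus $\mathbb E_1[x_t]<1/8$ on $W$. In each of the last $n$ rounds of $W$, the reversed instance is minimised at 1 and the regret is $s(1-x_t)$. Therefore
$$\mathcal R(\Delta)\ge\tfrac78s\min\{\Delta,n\}\ge\tfrac15\min\{1,\alpha n\}\min\{\Delta,n\}\qquad\text{for all }\Delta.\tag{5}$$

Let $n$ be the largest unwatched integer, or $n=1$ if there is none. The outer inequality in (5) holds in both cases, in the second because $\mathcal R\ge1/2$. Moreover, either (4) holds for $n+1$, or $\Delta\le T<2(n+1)$. Either way,
$$\mathcal R(\Delta)\ge\frac\alpha{64}\Big(\frac\Delta{2(n+1)}-1\Big)\ge\frac{\alpha\Delta}{256n}-\frac1{64},$$
so $\alpha\Delta/n\le256\mathcal R(\Delta)+4\le264\mathcal R(\Delta)$. Adding the three terms gives $\Psi_n\le(2+5+264)\mathcal R$. ∎

## Appendix B. The Proof of Theorem 2

If $\alpha<1/T$, run the algorithm with the parameters $(1/T,\sqrt T)$ in place of $(\alpha,n)$. The corresponding curve is at most $3\le3\Psi_n$. If $\alpha\ge1/T$ and $n<\alpha^{-1/2}$, replace $n$ by $\alpha^{-1/2}$, noting that $\Psi_{\alpha^{-1/2}}\le2\Psi_n$. We may therefore assume $\alpha\ge1/T$ and $n\ge\alpha^{-1/2}$.

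The parameters then satisfy
$$k\ge2^{15},\qquad 1/T\le\beta\le\lambda\le g\le1,\qquad\eta\le1/k,\qquad\gamma\le\lambda,$$
$$g<1\ \Longrightarrow\ \lambda=1/n\le g/k,\qquad\qquad g=1\ \Longrightarrow\ \lambda=\beta .\tag{6}$$

Let $F$ be the average loss of the current epoch, and let $\operatorname{gap}(x)=F(x)-\min F$. Every $f_t$ of the epoch is uniformly within $\beta$ of $F$, and $F$ changes by at most $\beta$ between consecutive epochs.

There are at most $J$ classes. Put $D_w=F(z_w)-F(\mu)$. Each reserved round is marginally uniform on the epoch, so, given the past,
$$\mathbb E[\hat D_w]=D_w,\qquad|\hat D_w-D_w|\le2\beta,\qquad|D_w|\le\lambda_w,\tag{7}$$
and $\hat D_w$ is independent of $B_w$.

### 1. The anchor and the cuts

A *window* of $A_H$ is a run of epochs from one reset to just before the next. Let $\operatorname{gap}^\circ$ be the gap function of the first epoch of the window. Throughout the window, $|\operatorname{gap}-\operatorname{gap}^\circ|$ is at most $H/16$ if $H\in\mathcal H$, and at most $2g$ if $H=0$. Define the intervals
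$$S_H=\{\operatorname{gap}^\circ\le H/8\}\quad(H\in\mathcal H),\qquad S_0=\{\operatorname{gap}^\circ\le17g\}.$$
Since $H\ge256g$ on $\mathcal H$, each of them contains every point whose current gap is at most $15g$.

**Lemma 1.** *In every epoch after epoch 0, from the end of Step 1 onwards:*

*(a) $\underline v\le\min F\le F(y)\le\overline v\le\underline v+12g$, and $\overline v\le\underline v+10g$ after Step 4.*

*(b) $\operatorname{gap}(\mu)\le a+14g$.*

*(c) $S_H\subseteq A_H$ for every $H$. In particular, $A$ contains the minimisers of $F$, the anchor and all points played.*

*(d) A spike of level $H$ has its centre in $S_H$, and its cut point is at distance at least $H/8$ from $S_H$.*

*If $g=1$, there are no checks and no spikes. Idle checks are more than $1/\lambda$ epochs apart.*

*Proof.* Consider epoch 0. Suppose that a third is discarded next to the trisection point $x'$, and let $x''$ be the other one. Then $F(x'')-F(x')\le2\beta$. By convexity, $F\ge F(x')-2\beta\ge\hat v-3\beta$ on the discarded third. The final interval has length at most $1/T\le\beta$ and has a played point as an endpoint, so $F\ge\hat v-2\beta$ on it. Thus (a) holds at the end of epoch 0, with $\overline v-\underline v\le4\beta$.

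We continue by induction. Step 1 accounts for the change of $F$ and increases $\overline v-\underline v$ by at most $2\beta$. Resets establish (c) for the new windows. All points played lie in $A$, because $\mu$, the anchor, and $\mu+w$ for every nonempty class do. Offers preserve $F(y)\le\overline v$ and can only decrease $\overline v$. A check that is not idle decreases $\overline v$ by at least $5\beta$, which restores the bound $10g$.

In an idle check, both probes satisfy $F(c+\lambda w)>v-7\beta$, while $F(c)\le v$. For $r\in[\lambda,1]$, convexity gives
$$F(c+rw)\ge v-7\beta r/\lambda\ge v-7g .$$
For $r\in[0,\lambda]$, the Lipschitz property gives $F(c+rw)\ge v-7\beta-\lambda\ge v-8g$. These points cover $A$, which contains a minimiser. So the new $\underline v$ is valid, and $\overline v-\underline v\le8g$. This proves (a). The next check requires this difference to grow by more than $2g$, which takes more than $g/\beta=1/\lambda$ epochs.

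For (b), we have
$$F(\mu)\le m+\beta\le\overline v+a+4\beta\le\min F+a+14g .$$

Every short probe satisfies
$$F(c+\lambda w)-F(c)\ge\hat D-2\beta,\qquad\hat D\le\lambda+2\beta\le3\lambda .$$
Hence the level of a spike is well defined. If $g=1$, then $\hat D\le3\beta$ and $\overline v\le m+\beta\le2$ after Step 3, so there are neither spikes nor checks.

Now consider a spike, so that $g<1$ and $\lambda\le1/2$. By (a) and (b), its centre has gap at most $15g$ and so lies in $S_H$. Convexity gives
$$\operatorname{gap}(c+w/2)\ge\frac{\hat D-2\beta}{2\lambda}\ge\frac H2-g,$$
and therefore $\operatorname{gap}^\circ(c+w/2)\ge H/4$. The Lipschitz property yields (d). In particular, the cut removes no point of $S_H$.

In Step 8, we have $F(x)\ge F(y)+h-\beta$, so $|x-y|>h/2$. The cut point has gap at least $h/2-\beta>127g$, and so lies outside $S_0$. Since $S_0$ is an interval containing $y$, this cut removes no point of $S_0$. Hence (c) is preserved. ∎

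Step 8 yields the bound for short intervals.

**Lemma 2.** *For every interval $I$ and every realisation, $R_I=O(k+g|I|)$.*

*Proof.* By Lemma 1(a), the regret in one epoch against any fixed point is at most
$$k(10g+h)\le k\big(266g+h\mathbf 1\{h>\kappa g\}\big).$$
When $h>\kappa g$, the cut shortens $A_0$ by at least $h/2$, because $x,y\in A_0$. These values of $h$ therefore sum to at most 2 in each window of $A_0$.

Any $N$ consecutive epochs meet at most $2+\lambda N\le2+gN$ such windows. Finally, at most $2k$ rounds of $I$ lie outside the complete epochs after epoch 0 that $I$ contains, and each costs at most 1. ∎

For long intervals we must bound the cost of the spikes. Let $Z$ be the sum of $(\hat D-\kappa\beta)_+$ over the short probes of an epoch.

**Lemma 3.** *Over any $N$ consecutive epochs, $\sum Z=O(J^2+J^3\beta N/n)$ in every realisation.*

*Proof.* We may assume $g<1$, so that $\lambda=1/n$. Fix $H\in\mathcal H$ and one of its windows, and let $r=\max S_H$.

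Suppose that an epoch has a spike of level $H$ with $w>0$. At the start of that epoch, the right end of $A_H$ is at least $c+w$. Afterwards it is at most $c+w/2$. Since $c\le r$,
$$c+w/2-r\le\tfrac12(c+w-r).$$
So the distance from $r$ to the right end is at least halved. By Lemma 1(d), this distance remains at least $H/8\ge1/T$. There are thus at most $\log_2T$ such epochs in the window, and likewise for $w<0$.

An epoch has at most $J+2$ short probes, and a spike of level $H$ contributes at most $2H\lambda$ to $Z$. The spikes of level $H$ therefore contribute $O(J^2H\lambda)$ per window. The $N$ epochs meet at most $2+32\beta N/H$ windows. Summing over $H$, with $|\mathcal H|\le J$ and $\sum_{H\in\mathcal H}H\le6$, proves the claim. ∎

### 2. One epoch of exponential weights

In this part, expectations are conditional on the past at the start of the epoch.

**Lemma 4.** *For every $u\in U$, $\mathbb E[\hat\ell(u)]\le F(u)-F(\mu)+1/T$.*

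*Proof.* Since $A$ contains a minimiser, $F(\pi(u))\le F(u)$. If $u$ is in no class, then $|\pi(u)-\mu|<1/T$ and the claim follows.

Let $u\in U_w$. As $\theta(u)\ge1\ge\lambda_w$, convexity gives
$$\theta(u)D_w/\lambda_w\le F(\pi(u))-F(\mu).$$
Also $\mathbb E[\hat\ell(u)]\le\theta(u)\mathbb E[Y_w]/\lambda_w$. The claim therefore holds whenever $\mathbb E[Y_w]\le D_w$. By (7), this covers heavy $w$, and light $w$ with $D_w\ge-(\kappa-2)\beta$.

In the remaining case, $Y_w\le-(\kappa-4)\beta$ surely. By Lemma 1(b), $b\ge\operatorname{gap}(\mu)-15g$ surely. Hence
$$\mathbb E[\hat\ell(u)]\le-(\kappa-4)g-\operatorname{gap}(\mu)+15g\le-\operatorname{gap}(\mu)\le F(u)-F(\mu).\qquad∎$$

Define the excess cost of the epoch and its mix loss by
$$X=\sum_{t\text{ in the epoch}}\big(f_t(x_t)-f_t(\mu)\big),\qquad M=-\frac1\eta\ln\langle p,e^{-\eta\hat\ell}\rangle .$$

**Lemma 5.** *We have*
$$\mathbb E[X/k-M]\le2/T+O(J\beta/n)+3\,\mathbb E[Z]+\beta\,\mathbb P(\text{idle check}).$$

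*Proof.* Let $r_w=q_w/\lambda_w$. For heavy $w$, $r_w=\rho_w=1$. For light $w$, $0\le\rho_w-r_w\le\min\{\rho_w,\gamma/\lambda\}$. Put $Q=\sum_wr_wD_w$.

If $\sigma\in[-1,1]$ is a subgradient of $F$ at $\mu$, then
$$Q\ge\sigma\sum_wq_ww\ge-1/T .\tag{8}$$
The second inequality holds because $\sum_up(u)(\pi(u)-\mu)=0$, and $|\pi(u)-\mu|<1/T$ for every $u$ in no class.

Let $Z'=\sum_{w\text{ light}}B_w(\hat D_w-\kappa\beta)_+$, and let $Z''$ be the contribution of the check to $Z$. Then $Z=Z'\mathbf 1\{a\le g\}+Z''$. By (6) and (7), $Z'=0$ if $g=1$, and $Z'\le J\lambda\le Jg/k$ otherwise. Thus
$$Z'+Z''\le Z+Ja/k .\tag{9}$$

The light classes have total weight $p_L\le2J\lambda$. We have $b\le a\le1$, so $b>0$ forces $g<1$ and hence $\lambda\le1/k$. Thus
$$p_Lb\le2Ja/k .\tag{10}$$

*The cost of the plays.* The reserved rounds contribute $\sum_w\rho_wD_w$ to $\mathbb E[X]$. For light $w$, Jensen's inequality gives
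$$(\rho_w-r_w)D_w\le\kappa\beta\gamma/\lambda+\rho_w\mathbb E[(\hat D_w-\kappa\beta)_+].$$
Since $\gamma/\lambda=4\kappa\eta g$, these rounds contribute at most $Q+O(J\eta\beta g)+\mathbb E[Z']$.

Throughout the epoch $f_t(\mu)\ge m-2\beta$, and in a check $v\le m+\beta$. Each play of a check thus contributes at most $\hat D+3\beta$, and the two together contribute at most $518\beta+Z''$. If the check is not idle, then $\overline v\le m-4\beta$, so $a\ge\beta$.

Step 5 uses at least $k/4$ rounds. If $a>0$, each of them contributes at most $(\overline v+\beta)-(m-2\beta)=-a$. Otherwise they contribute nothing. Using $518/k\le1/32$, we obtain
$$\mathbb E[X/k]\le\frac Qk+O(J\eta\beta g)+\mathbb E[Z'+Z'']+\beta\,\mathbb P(\text{idle check})-\frac7{32}\mathbb E[a].\tag{11}$$

*The mean of the estimates.* On heavy classes $|\hat\ell|\le6$, by (7). On light classes $|\hat\ell|\le2\kappa\beta/\gamma+1$. Hence $\eta|\hat\ell|\le1$. The inequalities $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$ give
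$$M\ge\langle p,\hat\ell\rangle-\eta\langle p,\hat\ell^2\rangle .\tag{12}$$
For light $w$, we have $Y_w\ge\hat D_w-(\hat D_w-\kappa\beta)_+$ and $r_w\le\rho_w$. With (10), this yields
$$\mathbb E\langle p,\hat\ell\rangle=2\sum_wr_w\mathbb E[Y_w]-p_L\mathbb E[b]\ge2Q-2\mathbb E[Z']-\frac{2J}k\mathbb E[a].\tag{13}$$

*The second moment of the estimates.* We have $\sum_{u\in U_w}p(u)\theta(u)^2\le4q_w$ and $q_w\le\rho_w\lambda_w$. Using $(x+y)^2\le2x^2+2y^2$, $2\eta b\le1$ and (10),
$$\eta\,\mathbb E\langle p,\hat\ell^2\rangle\le8\eta\sum_w\frac{\mathbb E[Y_w^2]}{\lambda_w}+\frac{2J}k\mathbb E[a].$$
For light $w$, $Y_w^2\le\kappa^2\beta^2$. For heavy $w$, $Y_w^2\le2D_w^2+8\beta^2$. Let $P=\sum_{w\text{ heavy}}|D_w|$. Since $\lambda_w\ge\max\{|D_w|,\lambda\}$ and $\beta^2/\lambda=\beta g$,
$$\sum_w\frac{\mathbb E[Y_w^2]}{\lambda_w}\le J\kappa^2\beta g+2\min\{P,P^2/\lambda\}.$$

It remains to bound $P$. With probability $\rho_w/2$, the point $z_w$ is played in the first half of the epoch. In that case $\overline v\le F(z_w)+2\beta$ and $m\ge F(\mu)-\beta$, so $a\ge(-D_w)_+-6\beta$. Consequently $\rho_w(-D_w)_+\le2\mathbb E[a]+6\beta$, and
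$$P\le\sum_wr_w|D_w|=Q+2\sum_wr_w(-D_w)_+\le Q+4J\,\mathbb E[a]+12J\beta .$$

For any $x\ge0$, we have $\min\{P,P^2/\lambda\}\le2(P-x)_++4x^2/\lambda$, as is seen by separating the cases $P\ge2x$ and $P<2x$. Taking $x=12J\beta$ and using (8) and $\eta\le1/k$, we get
$$\eta\,\mathbb E\langle p,\hat\ell^2\rangle\le32\eta\Big(Q+\frac1T\Big)+\frac{130J}k\mathbb E[a]+O(J^2\eta\beta g).\tag{14}$$

*Combining the bounds.* Insert (11)–(14) into $\mathbb E[X/k-M]$. The terms in $Z'$ and $Z''$ are at most $3\mathbb E[Z]+(3J/k)\mathbb E[a]$, by (9). The total coefficient of $\mathbb E[a]$ is then $-7/32+135J/k<0$. By (8), the terms in $Q$ satisfy
$$\Big(\frac1k-2\Big)Q+32\eta\Big(Q+\frac1T\Big)\le\frac2T .$$
Finally, $J^2\eta\beta g=J^2\beta/(kn)\le J\beta/n$. ∎

### 3. Summing over an interval

Fix an interval $I$ that contains $N$ complete epochs after epoch 0. Its other rounds cost at most $2k$. Let $u\in U$ be a grid point nearest to a minimiser of $\sum_{t\in I}f_t$. Replacing the minimiser by $u$ costs at most 1, and $u$ is deterministic because the adversary is oblivious.

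The update in Step 6 keeps $p(u)\ge1/(T(T+1))$. It also satisfies
$$\eta\big(M-\hat\ell(u)\big)\le\ln\frac{p_{\rm new}(u)}{p(u)}+\ln\frac T{T-1}.$$
Summing over the $N\le T$ epochs gives $\sum(M-\hat\ell(u))=O(J/\eta)$.

The regret against $u$ in one epoch equals $X+k(F(\mu)-F(u))$. By Lemma 4, its expectation is at most
$$k\Big(\mathbb E[X/k-M]+\mathbb E[M-\hat\ell(u)]+\frac1T\Big).$$
By Lemma 1 and (6), there are at most $1+N/n$ idle checks in these epochs. Applying Lemmas 3 and 5, with $kN\le|I|\le T$, we obtain
$$\mathbb E[R_I]=O\Big(\frac{kJ}\eta+kJ^2+\frac{J^3\beta|I|}n\Big)=O(J^3)\Big(1+gn+\frac{\beta|I|}n\Big).$$

We use this bound when $|I|>n$, and Lemma 2 when $|I|\le n$. Since $g\le k\min\{1,\alpha n\}$, $\beta\le k\alpha$ and $k=O(J)$, both give $\mathbb E[R_I]=O(J^4)\,\Psi_n(|I|)$. As $\Psi_n$ is nondecreasing and $J=O(\log T)$, the theorem follows. ∎
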